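\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\eye}{\mathbb{I}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf The Cost of Preserving Symmetry in a Reduced-Order Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-order observers of the form $\hat{x}=z+\beta(y)$ are studied for systems that are invariant under a connected Lie group, where the group acts linearly on the unmeasured state and admits a global moving frame on the measured state. All invariant pre-observers are parameterized, and the known moving-frame construction is shown to be exhaustive for every system exactly when the group is compact. An observer certified by an invariant Lyapunov function is then converted into an invariant one. For compact groups, no convergence rate is lost. For amenable groups, given a compact cross-section and a Lipschitz-type bound, the loss is arbitrarily small whenever the observer's gain grows sublinearly along the group. Conversely, a globally exponentially convergent observer can exist when no invariant one of this form converges even locally. This happens with a certified observer of linearly growing gain for every noncompact amenable group, with a certified observer of bounded gain for every nonamenable group, and with an uncertified observer for every nontrivial compact group.
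\end{abstract}

\section{INTRODUCTION}

The design of a nonlinear reduced-order observer is a search for a function. In the immersion and invariance approach~\cite{astolfi}, that function defines a manifold of zero estimation error, and it must be chosen so that the manifold attracts. Sanfelice and Praly~\cite{sanfelice} related the existence of reduced-order observers to that of a Riemannian metric, and Yi et~al.~\cite{yi} used contraction analysis to make the search convex. In general it remains infinite-dimensional.

Symmetry narrows the search. Bonnabel et~al.~\cite{bonnabel} used a moving frame to describe \emph{all} invariant full-order pre-observers, and related ideas underlie the invariant and equivariant filters~\cite{barrau,vangoor}. Hopwood and Woolsey~\cite{hopwood} carried the method over to reduced-order observers $\hat{x}=z+\beta(y)$. They construct $\beta$ from a moving frame and a tuning map $\ell$, and they give a sufficient condition for convergence. Their results do not say what to conclude when no $\ell$ meets that condition. The fault might lie with the system, with the construction, or with the demand for symmetry itself.

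In this paper, we ask whether a symmetric system that has a reduced-order observer must have a symmetry-preserving one. We keep the observer form of~\cite{hopwood}, with a connected group $G$, a linear action on the unmeasured state, and a global moving frame. We first show that the moving-frame construction omits a cocycle, which can be indispensable exactly when $G$ is noncompact. The main result concerns amenable groups, such as $\mathsf{SE}(3)$ and the Galilean group, and assumes a compact cross-section and a Lipschitz-type bound. If an invariant Lyapunov function certifies rate $\lambda$ for some observer over a ball of large radius $r$ in $G$, and the observer's gain there is at most $\Gamma$, then an invariant observer achieves rate $\lambda-C\Gamma/r$ \emph{everywhere}. Counterexamples show that the order $\Gamma/r$ is sharp for every noncompact amenable group, that no such estimate holds for any nonamenable group, and that the Lyapunov function must be invariant even when the group is compact.

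Averaging over an amenable group is a classical device, going back to the Hunt--Stein theorem (see~\cite{bondar,orbanz}). The closest result we know is due to Fathi and Maderna~\cite{fathi}. They prove that the critical values of a Hamilton--Jacobi equation on the universal and abelian covers agree when the fundamental group is amenable, an equality that can fail on a surface of genus two~\cite{paternain}. The unknown there is a scalar function with bounded gradient. An observer map is vector-valued, is twisted by a representation, and has unbounded derivative already in the example of~\cite{hopwood}. We therefore use Tessera's controlled F{\o}lner sets~\cite{tessera}. Such sets were used by de~Cornulier et~al.~\cite{ctv} to obtain almost fixed points from sublinear growth; here, a further step turns an almost invariant observer into an exactly invariant one. A linear growth threshold also occurs for primitives of the volume form~\cite{nowak}. Two of our counterexamples draw on known mechanisms, namely bounded vector fields of positive divergence on nonamenable spaces~\cite{block} and vibrational stabilization~\cite{meerkov}.

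Section~\ref{sec:prelim} fixes the setting and recalls the group theory that is needed. Section~\ref{sec:pre} parameterizes the invariant pre-observers, and Section~\ref{sec:sym} proves the main estimate. The counterexamples are constructed in Section~\ref{sec:break}. Section~\ref{sec:example} treats rigid-body velocity estimation, and Section~\ref{sec:conclusions} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Invariant Systems and Reduced-Order Observers~\cite{hopwood}}

Let $x\in\R^n$ be unmeasured, let $y$ be a measured point of a connected manifold $\mathcal{Y}$, and let $u$ be a known input with values in a set $\mathcal{U}$. The system is
\begin{equation}\label{eq:system}
	\dot{x}=f(x,y,u), \qquad \dot{y}=h(x,y,u)
\end{equation}
with $f$ and $h$ smooth in $(x,y)$.

\begin{assumption}\label{ass:group}
	A connected Lie group $G$ acts on $(x,y,u)$ by $(\varphi_g,\varrho_g,\psi_g)$, smoothly on $(x,y)$ and linearly on $x$, so that
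	\begin{align*}
		f(\varphi_g x,\varrho_g(y),\psi_g(u)) &= \varphi_g f(x,y,u) \\
		h(\varphi_g x,\varrho_g(y),\psi_g(u)) &= \T_y\varrho_g\big(h(x,y,u)\big)
	\end{align*}
	There is a smooth moving frame $\gamma:\mathcal{Y}\to G$, meaning that $\gamma(\varrho_g(y))\,g=\gamma(y)$.
\end{assumption}

Let $e$ be the identity of $G$, and let $\mathcal{K}=\gamma^{-1}(e)$ be the cross-section. The map $(k,s)\mapsto\varrho_k(s)$ identifies $G\times\mathcal{K}$ with $\mathcal{Y}$, so $\mathcal{K}$ is connected. We write $y=(k,s)$ throughout. Then $\varrho_g(k,s)=(gk,s)$ and $\gamma(k,s)=k^{-1}$.

Every smooth \emph{observer map} $\beta:\mathcal{Y}\to\R^n$ defines a pre-observer
\begin{equation}\label{eq:observer}
	\dot{z}=f(\hat{x},y,u)-\T_y\beta\big(h(\hat{x},y,u)\big), \quad \hat{x}=z+\beta(y)
\end{equation}
No other choice of $\dot{z}$ keeps the set $\hat{x}=x$ positively invariant. With $\Delta h=h(\hat{x},y,u)-h(x,y,u)$, the estimate obeys
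\begin{equation}\label{eq:estimate}
	\dot{\hat{x}}=f(\hat{x},y,u)-\T_y\beta(\Delta h)
\end{equation}
Following~\cite[Def.~1]{hopwood}, we call $\beta$ \emph{invariant} if \eqref{eq:estimate} is $G$-invariant, with $\varphi_g$ acting on both $\hat{x}$ and $x$. The invariant maps constructed in~\cite{hopwood} are the \emph{moving-frame maps}
\begin{equation}\label{eq:frame}
	\beta(k,s)=\varphi_k\,\ell(s)
\end{equation}

Let $\tilde{x}=\hat{x}-x$, and let $\eta=\varphi_k^{-1}\tilde{x}$ be the invariant error. We call $\beta$ \emph{globally exponentially convergent} if $|\eta(t)|\le C\exp(-\lambda t)|\eta(0)|$ along all solutions, for fixed $C,\lambda>0$. We call it \emph{locally convergent} if, along each trajectory of~\eqref{eq:system} defined for all $t\ge0$, every sufficiently small initial error gives $\eta\to0$.

\subsection{Amenable Lie Groups~\cite{tessera,hochschild,paterson}}

Give $G$ a left-invariant Riemannian metric and a left Haar measure $\mu$, written $\mathrm{d}g$ in integrals. The distance from $e$ to $g$ is $|g|=|g^{-1}|$. Fix a Riemannian metric on $\mathcal{K}$, and give $\mathcal{Y}$ the product metric. For $\xi$ in the Lie algebra $\mathfrak{g}$, we write $k\xi$ for the left-invariant vector field at $k$, and $\xi b$ for the derivative of a function $b$ along that field.

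By the Cartan--Malcev--Iwasawa theorem, $G$ deformation retracts onto a maximal compact subgroup $M$, and if $G$ is noncompact, it contains a closed subgroup isomorphic to $\R$.

The group is \emph{amenable} if every continuous affine action on a nonempty compact convex subset of a locally convex space has a fixed point. A connected Lie group is amenable exactly when its quotient by its solvable radical is compact. Otherwise, $\mathfrak{g}$ contains a copy of $\mathfrak{sl}_2(\R)$. We use the following quantitative form of amenability.

\begin{lemma}[{Tessera~\cite[Thm.~11]{tessera}}]\label{lem:tessera}
	Let $G$ be a connected amenable Lie group and $\mathcal{B}$ a closed ball of positive radius about $e$. There is a constant $C_F$ such that, for every sufficiently large integer $j$, some compact set $F_j\subset\mathcal{B}^j$ of positive measure satisfies
	\begin{equation*}
		\mu(gF_j\,\triangle\,F_j)\le C_F\,\mu(F_j)/j \quad\text{for all } g\in\mathcal{B}
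	\end{equation*}
\end{lemma}

\section{INVARIANT PRE-OBSERVERS}\label{sec:pre}

Assumption~\ref{ass:group} is in force from here on. To compare observers that preserve the symmetry with those that do not, we test both against the same invariant function.

\begin{definition}[Certificate and rate]
	A \emph{certificate} is a $G$-invariant $C^1$ function $V(\hat{x},x,y)$ satisfying $a_1|\eta|^2\le V\le a_2|\eta|^2$ for some $a_1,a_2>0$. Given $V$, a map $\beta$ has \emph{rate} $\lambda\in\R$ at $y$ if the derivative of $V$ along~\eqref{eq:system} and~\eqref{eq:estimate} satisfies
	\begin{equation*}
		\dot{V}\le-2\lambda V \quad\text{for all } \hat{x},\ x,\ u
	\end{equation*}
	at that $y$. It has rate $\lambda$ if this holds at every $y\in\mathcal{Y}$.
\end{definition}

A positive rate implies global exponential convergence. A typical certificate is $V=\eta\tp P(s)\eta$, as would be used to study the invariant error system of~\cite{hopwood}.

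The group acts linearly on observer maps by
\begin{equation*}
	(\pi_g\beta)(k,s)=\varphi_g\,\beta(g^{-1}k,s)
\end{equation*}
and the fixed points of this action are exactly the maps~\eqref{eq:frame}. Call a smooth map $\nu:\mathcal{Y}\to\R^n$ \emph{null} if $\T_y\nu(\Delta h)=0$ identically. Constants are null. Two observer maps give the same equation~\eqref{eq:estimate} exactly when their difference is null.

\begin{lemma}\label{lem:action}
	Let $\beta$ be an observer map and $V$ a certificate.
	\begin{enumerate}
		\item[(i)] $\beta$ is invariant if and only if $\beta-\pi_g\beta$ is null for all $g$.
		\item[(ii)] If $\beta$ has rate $\lambda$ at $y$, then $\pi_g\beta$ has rate $\lambda$ at $\varrho_g(y)$.
		\item[(iii)] Having rate $\lambda$ at $y$ is a closed convex condition on $\T_y\beta$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Transforming $(\hat{x},x,y,u)$ by $g$ replaces $\Delta h$ with $\T_y\varrho_g(\Delta h)$, and the chain rule gives
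	\begin{equation*}
		\T_{\varrho_g(y)}(\pi_g\beta)\circ\T_y\varrho_g=\varphi_g\,\T_y\beta
	\end{equation*}
	Hence $g$ carries the joint system~\eqref{eq:system},~\eqref{eq:estimate} for $\beta$ to the joint system for $\pi_g\beta$. This proves (i) and, since $V$ is invariant, (ii). Claim (iii) holds because $\dot{V}$ is affine in $\T_y\beta$.
\end{proof}

Invariance thus requires only that $\beta$ be fixed up to null maps. To record the discrepancy, define a \emph{cocycle} to be a family of null maps $c_g$, smooth in $(g,y)$, such that $c_{gk}=c_g+\pi_gc_k$.

\begin{theorem}\label{thm:param}
	The invariant observer maps are exactly
	\begin{equation}\label{eq:param}
		\beta(k,s)=\varphi_k\,\ell(s)+c_k(k,s)
	\end{equation}
	where $\ell:\mathcal{K}\to\R^n$ is smooth and $c$ is a cocycle. Moreover:
	\begin{enumerate}
		\item[(i)] If $G$ is compact, every invariant map differs from a moving-frame map by a null map. If any observer map has rate $\lambda$, so does some moving-frame map.
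		\item[(ii)] If $G$ is noncompact, there is a system with $n=1$ for which an invariant map has rate $1$ with $V=\tilde{x}^2$, but no moving-frame map is locally convergent.
	\end{enumerate}
\end{theorem}
\begin{proof}
	If $\beta$ is invariant, then $c_g=\beta-\pi_g\beta$ is a cocycle by Lemma~\ref{lem:action}, and \eqref{eq:param} holds with $\ell(s)=\beta(e,s)$. Conversely, \eqref{eq:param} gives
	\begin{equation*}
		(\pi_g\beta)(k,s)=\varphi_k\ell(s)+(\pi_gc_{g^{-1}k})(k,s)
	\end{equation*}
	Since $\pi_gc_{g^{-1}k}=c_k-c_g$, we have $\pi_g\beta=\beta-c_g$, so $\beta$ is invariant.

	For (i), normalize $\mu(G)=1$ and put $\bar\beta=\int\pi_g\beta\dd g$. This map is fixed by $G$, and it inherits the rate of $\beta$ by Lemma~\ref{lem:action}. If $\beta$ is invariant, then $\beta-\bar\beta=\int c_g\dd g$ is null.

	For (ii), let $\xi$ generate a closed subgroup isomorphic to $\R$. The principal $\R$-bundle $G\to G/\exp(\R\xi)$ is trivial, so some smooth $\tau:G\to\R$ satisfies $\xi\tau=1$. Take $\mathcal{Y}=G$, the trivial action on $x$, and the system $\dot{x}=0$, $\dot{k}=x\,k\xi$. The map $\beta=\tau$ gives the invariant equation $\dot{\hat{x}}=-\tilde{x}$. The moving-frame maps are constant and give $\dot{\tilde{x}}=0$.
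\end{proof}

In contrast with the full-order case~\cite{bonnabel}, the moving frame can therefore miss every convergent invariant observer. The simplest remedy is to let each $c_g$ be a constant $c(g)$. This gives the \emph{affinely equivariant} maps
\begin{equation}\label{eq:affine}
\begin{gathered}
	\beta(k,s)=\varphi_k\,\ell(s)+c(k) \\
	c(gk)=c(g)+\varphi_g\,c(k)
\end{gathered}
\end{equation}
Because $G$ is connected, $c$ is determined by its derivative at $e$. Thus \eqref{eq:affine} adds only finitely many parameters to~\eqref{eq:frame}.

\section{SYMMETRIZED OBSERVER}\label{sec:sym}

We now show that the maps~\eqref{eq:affine} match any observer whose gain does not grow too quickly. A small error in the measurement of $y$ passes directly into $\hat{x}=z+\beta(y)$ through $\T_y\beta$. Accordingly, define the \emph{gain} of $\beta$ within radius $r$ by
\begin{equation*}
	\Gamma_\beta(r)=\sup\big\{\|\varphi_k^{-1}\T_{(k,s)}\beta\| : |k|\le r,\ s\in\mathcal{K}\big\}
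\end{equation*}
Since each $\varrho_g$ is an isometry, an equivalent expression is
\begin{equation}\label{eq:gain}
	\Gamma_\beta(r)=\sup\big\{\|\T_{(e,s)}(\pi_g\beta)\| : |g|\le r,\ s\in\mathcal{K}\big\}
\end{equation}

\begin{assumption}\label{ass:compact}
	The cross-section $\mathcal{K}$ is compact, and there is a constant $C_0$ such that the certificate satisfies
	\begin{equation*}
		|\partial V/\partial\hat{x}|\,|\Delta h|\le C_0V
	\end{equation*}
	for all $y\in\mathcal{K}$ and all $\hat{x}$, $x$, and $u$.
\end{assumption}

For $V=\eta\tp P(s)\eta$, the inequality holds if $h$ is globally Lipschitz in $x$, uniformly over $y\in\mathcal{K}$ and $u\in\mathcal{U}$. Nothing is required of $f$.

A noncompact group has no invariant probability measure, so we average against a nearly invariant one. For a smooth function $m$ on $G$, let $m_\xi(g)=\frac{\mathrm{d}}{\mathrm{d}t}\big|_{0}m(\exp(-t\xi)g)$.

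\begin{lemma}\label{lem:weight}
	Let $G$ be amenable. There are $C_1,r_0>0$ such that, for each $r\ge r_0$, some smooth probability density $m$ is supported in $\{|g|\le r\}$, is invariant under left translation by $M$, and satisfies
	\begin{equation*}
		\int|m_\xi|\dd g\le C_1|\xi|/r \quad\text{for all }\xi\in\mathfrak{g}
	\end{equation*}
\end{lemma}
\begin{proof}
	Fix a smooth, compactly supported, left $M$-invariant probability density $\rho$, and a closed ball $\mathcal{B}$ of radius $a$ about $e$ containing its support. Take $F=F_j$ from Lemma~\ref{lem:tessera} with $j=\lfloor r/a\rfloor-1$, and set
	\begin{align*}
		m(g)&=\frac{1}{\mu(F)}\int\rho(g')\,1_{g'F}(g)\dd g' \\
		&=\frac{1}{\mu(F)}\int_{F^{-1}}\rho(gg')\dd g'
	\end{align*}
	By the first expression, $m$ is a probability density supported in $\mathcal{B}^{j+1}\subset\{|g|\le r\}$. By the second, it is smooth and left $M$-invariant, and $m_\xi$ is obtained by replacing $\rho$ with $\rho_\xi$. Since $\int\rho_\xi\dd g=0$,
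	\begin{equation*}
		m_\xi=\frac{1}{\mu(F)}\int\rho_\xi(g')\,(1_{g'F}-1_F)\dd g'
	\end{equation*}
	Therefore $\int|m_\xi|\dd g\le(C_F/j)\int|\rho_\xi|\dd g$. Finally, $\rho_\xi$ is linear in $\xi$, and $j\ge r/(2a)$ when $r\ge4a$.
\end{proof}

Averaging against $m$ gives a map that is only approximately invariant. The main theorem corrects it to one that is exactly so.

\begin{theorem}\label{thm:main}
	Suppose that $G$ is amenable and that Assumptions~\ref{ass:group} and~\ref{ass:compact} hold. There are constants $C,r_0>0$, independent of $\beta$, $\lambda$, and $r$, with the following property. If $r\ge r_0$ and $\beta$ has rate $\lambda$ at every $(k,s)$ with $|k|\le r$, then some affinely equivariant map $\bar\beta$ has rate
	\begin{equation}\label{eq:loss}
		\bar\lambda=\lambda-C\,\frac{\Gamma_\beta(r)}{r}
	\end{equation}
	on all of $\mathcal{Y}$. The gain of $\bar\beta$ at every radius is at most $(1+C/r)\Gamma_\beta(r)$.
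\end{theorem}
\begin{proof}
	We begin by averaging. With $m$ from Lemma~\ref{lem:weight}, let
	\begin{equation*}
		\beta_m=\int m(g)\,\pi_g\beta\dd g, \qquad \varepsilon=C_1\Gamma_\beta(r)/r
	\end{equation*}
	By Lemma~\ref{lem:action} and~\eqref{eq:gain}, at each point of $\mathcal{K}$ the map $\beta_m$ has rate $\lambda$ and $\|\T\beta_m\|\le\Gamma_\beta(r)$.

	Let $\pi'_\xi$ and $\varphi'_\xi$ be the Lie algebra representations obtained by differentiating $\pi$ and $\varphi$. For any smooth $b:\mathcal{Y}\to\R^n$,
	\begin{equation}\label{eq:generator}
		(\pi'_\xi b)(e,s)=\varphi'_\xi\,b(e,s)-\T_{(e,s)}b\,(\xi,0)
	\end{equation}
	Put $\delta_\xi=\pi'_\xi\beta_m$. Left invariance of $\mu$ gives $\delta_\xi=\int m_\xi(g)\,\pi_g\beta\dd g$. Hence $\delta_\xi=0$ for $\xi$ in the Lie algebra $\mathfrak{m}$ of $M$, and
	\begin{equation}\label{eq:defect}
		\|\T_{(e,s)}\delta_\xi\|\le\varepsilon|\xi| \quad\text{for all } s\in\mathcal{K},\ \xi\in\mathfrak{g}
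	\end{equation}

	Next, we extract a cocycle. Fix $y_0=(e,s_0)$, and define a linear map $L_0:\mathfrak{g}\to\R^n$ by $L_0\xi=-\delta_\xi(y_0)$. For any linear $L:\mathfrak{g}\to\R^n$, let
	\begin{equation*}
		\partial L(\xi,\zeta)=\varphi'_\xi L\zeta-\varphi'_\zeta L\xi-L[\xi,\zeta]
	\end{equation*}
	Evaluating the identity $\delta_{[\xi,\zeta]}=\pi'_\xi\delta_\zeta-\pi'_\zeta\delta_\xi$ at $y_0$ by means of~\eqref{eq:generator} yields
	\begin{equation*}
		\partial L_0(\xi,\zeta)=\T_{y_0}\delta_\xi(\zeta,0)-\T_{y_0}\delta_\zeta(\xi,0)
	\end{equation*}
	Thus $\|\partial L_0\|\le2\varepsilon$ by~\eqref{eq:defect}. Regard $\partial$ as an operator on the finite-dimensional space of linear maps that vanish on $\mathfrak{m}$. It is bounded below on the orthogonal complement of its kernel. Projecting $L_0$ onto the kernel therefore gives $L$ with
	\begin{equation}\label{eq:projection}
		\partial L=0,\qquad L|_{\mathfrak{m}}=0,\qquad \|L-L_0\|\le C_2\varepsilon
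	\end{equation}
	where $C_2$ depends only on $G$, $M$, $\varphi$, and the norms.

	The condition $\partial L=0$ says that
	\begin{equation*}
		\xi\mapsto\begin{pmatrix}\varphi'_\xi & L\xi\\ 0&0\end{pmatrix}
	\end{equation*}
	is a representation of $\mathfrak{g}$, so it integrates to the universal cover of $G$. Along a path in $M$ starting at $e$, the integrated representation is $\operatorname{diag}(\varphi_g,1)$, because $L|_{\mathfrak{m}}=0$. Every loop at $e$ is homotopic to a loop in $M$, so the representation descends to $G$. Its upper right block is a smooth map $c$ with $c(gk)=c(g)+\varphi_gc(k)$ and $\T_ec=L$.

	Finally, define the affinely equivariant map
	\begin{equation*}
		\bar\beta(k,s)=\varphi_k\,\beta_m(e,s)+c(k)
	\end{equation*}
	It agrees with $\beta_m$ on $\mathcal{K}$. By~\eqref{eq:generator}, for any tangent vector $(\xi,w)$ at $(e,s)$,
	\begin{multline*}
		\T_{(e,s)}(\bar\beta-\beta_m)(\xi,w)=L\xi+\delta_\xi(e,s)\\
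		=(L-L_0)\xi+\delta_\xi(e,s)-\delta_\xi(e,s_0)
	\end{multline*}
	Integrating~\eqref{eq:defect} along a shortest path in $\mathcal{K}$ and using~\eqref{eq:projection}, we obtain
	\begin{equation*}
		\|\T_{(e,s)}(\bar\beta-\beta_m)\|\le C_3\varepsilon,\qquad C_3=C_2+\operatorname{diam}\mathcal{K}
	\end{equation*}
	By Assumption~\ref{ass:compact}, replacing $\beta_m$ with $\bar\beta$ changes $\dot{V}$ by at most $C_0C_3\varepsilon V$ at points of $\mathcal{K}$. At those points, then, $\bar\beta$ has rate $\lambda-C_0C_3\varepsilon/2$ and $\|\T\bar\beta\|\le\Gamma_\beta(r)+C_3\varepsilon$. Each $\pi_g\bar\beta$ differs from $\bar\beta$ by a constant, so Lemma~\ref{lem:action}(ii) and~\eqref{eq:gain} extend both bounds to all of $\mathcal{Y}$.
\end{proof}

Let $\lambda^*$ be the supremum of the rates of the maps~\eqref{eq:affine}. Under the hypotheses of Theorem~\ref{thm:main}, every observer map of rate $\lambda>\lambda^*$ satisfies
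\begin{equation}\label{eq:lower}
	\Gamma_\beta(r)\ge(\lambda-\lambda^*)\,r/C \quad\text{for all } r\ge r_0
\end{equation}
An observer can thus outperform the family~\eqref{eq:affine} only by amplifying measurement errors in proportion to the distance traveled along the group. When $G$ acts transitively on $\mathcal{Y}$, that family is finite-dimensional. The best rate over \emph{all} nonlinear maps of sublinear gain is then the value of a convex program in finitely many variables.

\begin{remark}
	For amenable $G$, Assumption~\ref{ass:compact} can be traded for a stronger condition on the gain. Suppose $\beta$ has rate $\lambda$, and the derivatives of each positive order of the maps $\pi_g\beta$ are bounded on compact sets, uniformly in $g$. By the Arzel\`a--Ascoli theorem, the closed convex hull of these maps in the Fr\'echet space $C^\infty(\mathcal{Y},\R^n)/\R^n$ is compact. Its elements have rate $\lambda$ by Lemma~\ref{lem:action}. Amenability gives a fixed point, which is an affinely equivariant map of rate $\lambda$. This is the classical Hunt--Stein argument (compare~\cite{orbanz,fathi}).
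\end{remark}

\section{SYMMETRY-BREAKING OBSERVERS}\label{sec:break}

We now show, group by group, that the restrictions on the gain, on the group, and on the Lyapunov function are needed. The first construction requires a version of the function $\tau$ with controlled growth.

\begin{lemma}\label{lem:tau}
	If $G$ is amenable and noncompact, there are $\xi\in\mathfrak{g}$ and a smooth $\tau:G\to\R$ such that $\xi\tau=1$ and $|\tau(k)|+\|\T_k\tau\|=O(1+|k|)$.
\end{lemma}
\begin{proof}
	Consider the closed, connected, solvable normal subgroups $H$ with $G/H$ compact. The radical is one of them. Choose one of least dimension; it is nontrivial because $G$ is noncompact. By solvability, the closure $H_1$ of $[H,H]$ has smaller dimension, so $G/H_1$ is noncompact. The connected abelian group $H/H_1$ is therefore the product of a torus and $\R^d$ with $d\ge1$.

	Dividing $G/H_1$ by this torus leaves an extension of a compact group by the normal subgroup $\R^d$. Such an extension is a semidirect product~\cite{hochschild}, and its compact factor preserves an inner product on $\R^d$. We obtain a homomorphism $k\mapsto(R(k),q(k))\in\mathsf{SE}(d)$ and an element $\xi\in\mathfrak{g}$ for which $\exp(t\xi)$ is sent to the translation by $tp$, where $p$ is a unit vector.

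	Set $\tau=p\tp R\tp q$. Then $\tau(k\exp(t\xi))=\tau(k)+t$. Along a path of unit speed in $G$, both $\dot{R}$ and $\dot{q}$ are uniformly bounded. Hence $|q(k)|=O(|k|)$, and the two bounds follow.
\end{proof}

\begin{theorem}\label{thm:sharp}
	For every nontrivial connected Lie group $G$, there is a system satisfying Assumption~\ref{ass:group}, with $n\le2$ and $\mathcal{K}$ compact, for which some observer map $\beta$ is globally exponentially convergent but no invariant observer map is locally convergent. In addition:
	\begin{enumerate}
		\item[(a)] If $G$ is amenable and noncompact, then Assumption~\ref{ass:compact} holds with $V=|\tilde{x}|^2$, $\beta$ has rate $1$, and $\Gamma_\beta(r)=O(r)$.
		\item[(b)] If $G$ is not amenable, the same holds with $\Gamma_\beta$ bounded.
		\item[(c)] If $G$ is compact, the system has no input and $\mathcal{Y}=G$.
	\end{enumerate}
\end{theorem}
\begin{proof}
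	In each system, $G$ acts trivially on $x$ and $u$. Thus $\eta=\tilde{x}$, and a map $\beta^\circ$ is invariant exactly when $\T_y\beta^\circ(\Delta h)$ does not depend on $k$. In (a) and (b), $\mathcal{K}$ is the circle $\R/2\pi\mathbb{Z}$, the set $\mathcal{U}$ is finite, and $h$ is linear in $x$, so Assumption~\ref{ass:compact} holds.

	\emph{Case (a).} Take $\xi$ and $\tau$ from Lemma~\ref{lem:tau}, and write $\sigma=\cos s$. Let $\chi(\sigma)$ be smooth, equal to $1$ near $0$, and zero for $|\sigma|\ge\frac12$, with $\sigma\chi'(\sigma)\le0$. Let $\vartheta(\sigma)$ be smooth, nondecreasing, and zero for $|\sigma|\le\frac12$, with $\vartheta(\pm1)=\pm1$. For $x\in\R$, define
	\begin{align*}
		u=1:&\quad \dot{x}=(\vartheta^2-1)x,\quad \dot{k}=\vartheta x\,k\xi,\quad \dot{s}=0\\
		u=2:&\quad \dot{x}=-x,\quad \dot{k}=0,\quad \dot{s}=x\sin s\cos s
	\end{align*}
	and choose
	\begin{equation*}
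		\beta=\chi\sqrt{1+\tau^2}+(1-\chi)\operatorname{sgn}(\sigma)\,\tau
	\end{equation*}
	This map is smooth, and $\Gamma_\beta(r)=O(r)$ by Lemma~\ref{lem:tau}. For $u=1$, we have $\xi\beta=\operatorname{sgn}\sigma$ wherever $\vartheta\ne0$, so $\dot{\tilde{x}}=-(1-\vartheta^2+|\vartheta|)\tilde{x}$. For $u=2$,
	\begin{equation*}
		\dot{\tilde{x}}=-\tilde{x}+\sigma\chi'(\sigma)\sin^2\!s\,\big(\sqrt{1+\tau^2}-\operatorname{sgn}(\sigma)\tau\big)\tilde{x}
	\end{equation*}
	In both cases $\tilde{x}\dot{\tilde{x}}\le-\tilde{x}^2$, so $\beta$ has rate $1$.

	Let $\beta^\circ$ be invariant. Taking $u=2$ shows that $\partial_s\beta^\circ$ is independent of $k$ where $\sin s\cos s\ne0$, and so everywhere by continuity. Hence $\partial_s(\xi\beta^\circ)=0$. Consider the equilibria $x=0$, $k=e$, $u=1$ with $s=0$ and $s=\pi$. Their error equations are $\dot{\tilde{x}}=-b\tilde{x}$ and $\dot{\tilde{x}}=b\tilde{x}$, with the same number $b=\xi\beta^\circ$. They cannot both converge.

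	\emph{Case (b).} Let $\mathfrak{s}\subset\mathfrak{g}$ be a copy of $\mathfrak{sl}_2(\R)$, and let $\xi_1,\xi_2\in\mathfrak{s}$ correspond to a basis of the symmetric traceless matrices. Then $\xi_1$, $\xi_2$, and $[\xi_1,\xi_2]$ span $\mathfrak{s}$. Every finite-dimensional representation of $\mathfrak{sl}_2(\R)$ is a sum of symmetric powers of $\R^2$, so $\mathfrak{g}$ has an inner product for which $\operatorname{ad}\xi_1$ and $\operatorname{ad}\xi_2$ are symmetric. Using the induced norms on exterior powers and a basis $v_1,\dots,v_d$ of $\mathfrak{g}$, put
	\begin{equation*}
		\Phi(k)=\sum_{j=1}^d\log\big|\operatorname{Ad}_{k^{-1}}(v_1\wedge\dots\wedge v_j)\big|
	\end{equation*}
	Along $k\exp(t\xi_i)$, the $j$th term is half the logarithm of a positive combination of exponentials in $t$. Its second derivative is nonnegative. It vanishes only if the $j$-vector is an eigenvector, that is, only if $\operatorname{ad}\xi_i$ preserves the corresponding $j$-plane. These planes form a complete flag, which $\operatorname{ad}\mathfrak{s}$ cannot preserve because it is not solvable. Therefore $\xi_1^2\Phi+\xi_2^2\Phi>0$.

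	Every left-invariant derivative of $\Phi$ of positive order is a continuous function of this flag. The flag manifold is compact, so these derivatives are bounded, and $\xi_1^2\Phi+\xi_2^2\Phi$ has a positive lower bound. Let $b_i=a\,\xi_i\Phi$ for $i=1,2$, with $a$ so large that
	\begin{equation*}
		\bar{b}:=\tfrac13(\xi_1b_1+\xi_2b_2)\ge2
	\end{equation*}
	Set $\xi_0=0$ and $b_0=-b_1-b_2$. Let $Z_i=\partial_s+\xi_i$, and let $p_0,p_1,p_2\in\R^2$ be unit vectors with sum zero. With $\sigma=|\sin(s/2)|$ and $u\in\{0,1,2\}$, the system is
	\begin{equation*}
		\dot{x}=-\kappa\big(\eye-p_up_u\tp+\sigma^2\eye\big)x,\qquad \dot{y}=(p_u\tp x)\,Z_u(y)
	\end{equation*}
	The three functions $\beta_i=b_i+(\bar{b}-\xi_ib_i)\sin s$ have sum zero, so there is a unique $\beta:\mathcal{Y}\to\R^2$ with $p_i\tp\beta=\beta_i$. It has bounded gain, and $Z_i\beta_i=\bar{b}$ at $s=0$. Because the derivatives of the $b_i$ are bounded, there is a constant $C_4$, independent of $\kappa$, with
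	\begin{equation*}
		|Z_i\beta|\le C_4,\qquad Z_i\beta_i\ge2-C_4\sigma
	\end{equation*}
	Write $\tilde{x}=\tilde{x}_\parallel p_u+\tilde{x}_\perp$ with $\tilde{x}_\perp$ orthogonal to $p_u$. Then
	\begin{multline*}
		\tilde{x}\tp\dot{\tilde{x}}\le-\kappa|\tilde{x}_\perp|^2-(\kappa\sigma^2+2-C_4\sigma)\tilde{x}_\parallel^2\\
		+C_4|\tilde{x}_\parallel||\tilde{x}_\perp|
	\end{multline*}
	For $\kappa=1+C_4^2/2$, Young's inequality bounds the right side by $-|\tilde{x}|^2$. Thus $\beta$ has rate $1$.

	Let $\beta^\circ$ be invariant. Each $Z_i\beta^\circ$ is independent of $k$, and so are the differences $\xi_1\beta^\circ$ and $\xi_2\beta^\circ$. It follows that $[\xi_1,\xi_2]\beta^\circ=0$, so $\zeta\beta^\circ$ is independent of $k$ for all $\zeta\in\mathfrak{s}$. Consequently $\mathfrak{s}=[\mathfrak{s},\mathfrak{s}]$ annihilates $\beta^\circ$. At the equilibrium $x=0$, $y=(e,0)$, $u=i$, we find
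	\begin{equation*}
		\dot{\tilde{x}}_\parallel=-(p_i\tp\partial_s\beta^\circ)\,\tilde{x}_\parallel
	\end{equation*}
	The three coefficients have sum zero, so at least one of these equations does not converge.

	\emph{Case (c).} Choose $\xi$ so that $\exp(t\xi)$ has least period $2\pi$. The curves $k\exp(t\xi)$ are the fibers of a principal circle bundle, and ``mean'' will refer to the average over a fiber. Any smooth function $b$ of zero mean is a $\xi$-derivative, namely that of $\frac{1}{2\pi}\int_0^{2\pi}t\,b(k\exp(t\xi))\dd t$.

	Take finitely many local trivializations, with angles $\theta_1,\theta_2,\dots$ satisfying $\xi\theta_j=1$. Take subordinate smooth functions $\chi_j$, constant on fibers, with $\sum\chi_j^2=2$. Then $w=\sum_j\chi_j\cos(j\theta_j)$ has mean $0$ and mean square $1$ on every fiber. Define
	\begin{equation*}
		A=\begin{pmatrix}-1&1\\ \frac34&0\end{pmatrix},\quad E=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad W=\eye+wE
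	\end{equation*}
	Since $E^2=0$ and $EAE=E$, the matrix $B=WAW^{-1}$ has mean $A-E$, which is Hurwitz. Choose a constant $P_0\succ0$ such that $P_0B+B\tp P_0+2\eye$ has zero mean, and write this matrix as $-\xi P_1$ with $P_1$ symmetric. For $\Omega>0$, put
	\begin{gather*}
		Q=P_0+P_1/\Omega,\qquad P=W\tp QW,\\
		A_1=A-\Omega(\xi w)E
	\end{gather*}
	From $WA_1+\Omega\,\xi W=BW$, we get
	\begin{multline*}
		\Omega\,\xi P+PA_1+A_1\tp P\\
		=W\tp\big(-2\eye+(P_1B+B\tp P_1)/\Omega\big)W
	\end{multline*}
	Because $G$ is compact, we may fix $\Omega$ so large that $P\succ0$ and the right side is $\preceq-4\lambda P$ for some $\lambda>0$.

	With $0<\alpha<1$ and $N,\epsilon>0$ to be chosen, let $D(x)=\frac14(1+|x|^2)^\alpha$, and consider
	\begin{equation*}
		\dot{x}=Ax-D(x)x,\quad \dot{k}=\big(\Omega+\epsilon N\tanh(x_1/N)\big)k\xi
	\end{equation*}
	Take $\beta=(0,\ \Omega w/\epsilon)\tp$. Then $\dot{\tilde{x}}=\int_0^1J(x+t\tilde{x},k)\dd t\;\tilde{x}$, where
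	\begin{multline*}
		J(x,k)=A_1+\Omega(\xi w)\tanh^2(x_1/N)E\\
		-D(x)\Big(\eye+\frac{2\alpha\,xx\tp}{1+|x|^2}\Big)
	\end{multline*}
	Now $\tanh^2(x_1/N)\le\min\{1,|x|^2/N^2\}\le4N^{-2\alpha}D(x)$. Hence $J=A_1-D(x)(\eye+H)$ with
	\begin{equation*}
		\|H\|\le2\alpha+4\Omega N^{-2\alpha}\max|\xi w|
	\end{equation*}
	Choose $\alpha$ small and then $N$ large, so that $P(\eye+H)+(\eye+H)\tp P\succeq0$ everywhere. Then choose $\epsilon$ so small that $\pm\epsilon N\,\xi P\preceq2\lambda P$. The function $\tilde{x}\tp P(k)\tilde{x}$ now has derivative at most $-2\lambda\tilde{x}\tp P(k)\tilde{x}$, so $\beta$ is globally exponentially convergent.

	If $\beta^\circ$ is invariant, then $\xi\beta^\circ$ is constant. It has zero mean, so it vanishes. Along $x\equiv0$, the estimate therefore obeys $\dot{\hat{x}}=A\hat{x}-D(\hat{x})\hat{x}$. The matrix $A$ has the eigenvalue $\frac12$, and on the corresponding eigenline $\dot{\hat{x}}=(\frac12-D(\hat{x}))\hat{x}$. Since $D(0)=\frac14$, no nonzero solution on that line tends to zero.
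\end{proof}

In case (c), the observer uses the position along the group as a clock to vibrate its gain, which an invariant observer cannot do. By Theorem~\ref{thm:param}(i), no invariant Lyapunov function can give it a positive rate. Together, Theorems~\ref{thm:param}--\ref{thm:sharp} answer the question posed in the introduction.

\begin{corollary}
	Let $G$ be a connected Lie group, and consider the systems that satisfy Assumption~\ref{ass:group}. A locally convergent invariant observer map exists for
	\begin{enumerate}
		\item[(i)] every system that has a globally exponentially convergent observer map if and only if $G$ is trivial;
		\item[(ii)] every system that has an observer map of positive rate if and only if $G$ is compact;
		\item[(iii)] every system that has an observer map of positive rate with $\Gamma_\beta(r)=o(r)$, under Assumption~\ref{ass:compact}, if and only if $G$ is amenable.
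	\end{enumerate}
	Statement (iii) remains true with $O(1)$ in place of $o(r)$. With $O(r)$, it holds if and only if $G$ is compact.
\end{corollary}

\section{EXAMPLE: RIGID-BODY VELOCITY ESTIMATION}\label{sec:example}

The example in~\cite{hopwood} estimates the body velocity $v$ of an aircraft from its position $q$ and attitude $R$. The angular velocity $\omega$ and specific force $a$ are inputs, and
\begin{equation}\label{eq:body}
	\dot{v}=v\times\omega+R\tp g_0+a,\quad \dot{q}=Rv,\quad \dot{R}=RS(\omega)
\end{equation}
where $g_0$ is gravity and $S(\omega)b=\omega\times b$. A moving frame for rotations of the body axes leads there to $\beta=R\tp Lq$.

The equations are also unchanged by a shift of the origin. We therefore take the amenable group $G=\R^3\times\mathsf{SO}(3)$, whose element $(p,R_g)$ sends $(v,q,R,\omega,a)$ to $(R_gv,\,q+p,\,RR_g\tp,\,R_g\omega,\,R_ga)$. Here $k=(q,R\tp)$, the cross-section is a point, and $\eta=R(\hat{v}-v)$. Assumption~\ref{ass:compact} holds for $V=\eta\tp P\eta$ with any constant $P\succ0$.

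\begin{proposition}
	For the system~\eqref{eq:body} and this group:
	\begin{enumerate}
		\item[(i)] Up to null maps, the invariant observer maps are exactly $\beta=R\tp Lq$ with $L\in\R^{3\times3}$. The moving-frame maps give only $L=0$.
		\item[(ii)] Every observer map, invariant or not, that has rate $\lambda>0$ for $V=\eta\tp P\eta$ satisfies $\Gamma_\beta(r)\ge\lambda r/C$ for $r\ge r_0$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	Write $\beta=R\tp b(q,R)$. Since $\Delta h=(\eta,0)$, the null maps are the functions of $R$ alone, and
	\begin{equation*}
		\dot\eta=-(\partial_qb)\,\eta
	\end{equation*}
	The action $\pi_g$ replaces $b(q,R)$ with $b(q-p,RR_g)$. By Lemma~\ref{lem:action}, $\beta$ is invariant exactly when $\partial_qb$ is a constant matrix $L$. It is a moving-frame map exactly when $b$ is constant. This proves (i).

	Next let $c$ be as in~\eqref{eq:affine}. Translations commute with rotations and act trivially on $v$, so
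	\begin{equation*}
		c(p,\eye)+c(0,R_g)=c(0,R_g)+R_g\,c(p,\eye)
	\end{equation*}
	for all $R_g$. Thus $c(p,\eye)=0$, and every affinely equivariant map is independent of $q$. Hence $\lambda^*=0$, and (ii) follows from~\eqref{eq:lower}.
\end{proof}

The observer of~\cite{hopwood} therefore preserves more symmetry than was used to derive it. For the larger group, its gain matrix enters entirely through the cocycle in~\eqref{eq:param}. It also sits exactly at the threshold of Theorem~\ref{thm:main}, since it multiplies attitude errors by a factor of order $|q|$. By (ii), no nonlinear choice of $\beta$ with such a certificate avoids linear growth. The growth can be avoided by estimating the inertial velocity $Rv$ instead. The action on the unmeasured state is then trivial, and $\beta=Lq$ is affinely equivariant with bounded gain.

Finally, suppose that the gyroscope is removed. The unmeasured state is now the body twist $x=(v,\omega)\in\mathfrak{se}(3)$, and the measured pose obeys $\dot{k}=kx$. Let $\dot{x}=f(x,u)$ be any pose-independent model, and let $G=\mathsf{SE}(3)$ act on the left. This group has no nonzero homomorphism to $\R^6$, so the maps~\eqref{eq:affine} are constant. By~\eqref{eq:lower}, for any certificate $\tilde{x}\tp P\tilde{x}$, no observer~\eqref{eq:observer} of sublinear gain has a better rate than a copy of the model that ignores the pose altogether.

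\section{CONCLUSIONS}\label{sec:conclusions}

The cost of preserving a connected Lie group of symmetries has been examined for observers of the form $\hat{x}=z+\beta(y)$, given a linear action on $x$ and a global moving frame. When convergence is certified by an invariant Lyapunov function, a compact group costs nothing and the moving frame suffices. For an amenable group, the moving frame must in general be supplemented by a cocycle. Under Assumption~\ref{ass:compact}, the resulting family can be outperformed only by observers whose gain grows at least linearly. Symmetry can preclude convergence altogether if linear growth is allowed on a noncompact group, if the group is not amenable, or if no invariant certificate is required. These negative results concern the form~\eqref{eq:observer}; they do not rule out invariant observers of higher order or with an output that is nonlinear in $z$.

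\end{document}
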